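# Selection consistency of Generalized Information Criterion for logistic model with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in logistic regression by minimization of the Generalized Information Criterion over all subsets of $P$ predictors, with no bound on their size. Suppose that the success probabilities stay away from 0 and 1. We prove that the criterion does not overfit if the penalty diverges, is at least $(2+\varepsilon)\log P$ and dominates the sum of squared leverages of the true model. Nothing is assumed about the irrelevant predictors. A separation condition then gives consistency. Examples show that neither the constant 2 nor the order in the leverage condition can be improved. The general theorem also allows extreme probabilities and contains the result of Mielniczuk and Szymanowski (2015).

## 1 Introduction

Consider independent binary responses $Y=(y_1,\dots,y_n)'$ and an $n\times(P+1)$ matrix $X$ whose column number 0 consists of ones. The responses follow the logistic model

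$$\mathscr P(y_i=1)=p(\theta_i),\qquad \theta=X\beta_0,\qquad p(x)=e^x/(1+e^x). \tag{1}$$

A model is a set $s\subseteq\{1,\dots,P\}$, and $V_s\subseteq\mathbb R^n$ is the span of column 0 and the columns in $s$. The aim is to find $s_0=\{j\ge1:\beta_{0,j}\ne0\}$. All of $X$, $P$, $\beta_0$ and $s_0$ may depend on $n$. We write $\beta_{min}=\min_{j\in s_0}|\beta_{0,j}|$. The Generalized Information Criterion is

$$GIC(s)=-2\sup_{\eta\in V_s}l(\eta)+a_n|s|, \tag{2}$$

where $l$ is the log-likelihood (4). The supremum need not be attained. The criterion is minimized over a nonrandom family $\mathscr M$ containing $s_0$, which may consist of all $2^P$ models. It is consistent if $s_0$ is the unique minimizer with probability tending to 1.

The Extended BIC (EBIC) of Chen and Chen [3, 4] has $a_n=\log n+2\gamma\log P$. Mielniczuk and Szymanowski [14] treated general penalties, fixed $s_0$ and $\mathscr M=\{s:|s|\le k_n\}$. They proved consistency for $k_n^2\log P=o(n)$, $k_n\log P=o(a_n)$ and $a_n=o(n)$, assuming eigenvalue and continuity conditions on the Hessians of all sparse supermodels of $s_0$. Related results are given in [8, 10, 13]. Barber and Drton [1] reached the penalty $(2+\varepsilon)\log P$ for bounded i.i.d. predictors satisfying moment conditions, with $n\gtrsim k_n^3\log P$ and $n\beta_{min}^2\gtrsim k_na_n$. For Bayesian selection, signals with $n\beta_{min}^2\gtrsim\log P$ are covered in [11] when $|s_0|^3\log P=o(n)$, and in [12] when $|s_0|^2\log P=o(n)$ and $|s_0|^3=o(n\log P)$. These results too need regularity of the sparse supermodels, and hence of the irrelevant predictors.

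The closest result without such conditions is due to Chardon, Pathak and Zhivotovskiy [2]. For any $d$-dimensional logistic model, they show that the log-likelihood ratio against the true parameter exceeds $t$ with probability at most $(en/d)^de^{-t}$. A union bound then excludes overfitting if $a_n\ge(2+\varepsilon)\log P$ and $(|s_0|+1)\log n=o(a_n)$. The second requirement fails for EBIC when $P$ is polynomial in $n$, even for fixed $s_0$.

We remove the factor $\log n$ and replace the dimension of the true model by a smaller quantity. Let $\tau_1,\dots,\tau_n$ be the diagonal entries of the orthogonal projection onto $V_{s_0}$, that is, the leverages of the true model, and put

$$T_n=\sum_{i=1}^n\tau_i^2. \tag{3}$$

Always $T_n\le|s_0|+1$, and $T_n$ is of order $(|s_0|+1)^2/n$ when the leverages are comparable. Suppose that $\max_i|\theta_i|$ is bounded and

$$a_n\to\infty,\qquad a_n\ge(2+\varepsilon)\log P,\qquad T_n=o(a_n).$$

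Theorem 3 shows that, with probability tending to 1, $s_0$ then beats all its strict supermodels, of every size and *whatever the remaining columns of $X$ are*. Consistency needs in addition only that models omitting relevant predictors are separated from the truth. The general form of the theorem allows unbounded $\theta_i$. In the setting of [14] it removes both growth restrictions involving $k_n$ (Corollary 1). For random designs it allows irrelevant predictors without any moments (Corollary 2). Proposition 1 shows that the conditions are sharp in the worst case.

The proof does not use a quadratic approximation of the likelihood, which is unavailable in this generality. It rests on a local bound for the Shtarkov sum [16] and on a randomized elimination of the coefficients of the true model. Both steps sample rows so as to miss a small exceptional set, an idea of Clarkson and Shor [5]. The first step also uses the leverage estimate of [6], the hyperplane count of [2] and the Gaussian mixture bound of [9].

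## 2 Main results

With $b(x)=\log(1+e^x)$, so that $b'=p$, the log-likelihood of a vector $\eta\in\mathbb R^n$ of linear predictors is

$$l(\eta)=\log f_\eta(Y)=\sum_{i=1}^n\{y_i\eta_i-b(\eta_i)\}. \tag{4}$$

Since $|b'''|\le b''\le1/4$, we have

$$b''(x+h)\ge e^{-|h|}b''(x),\qquad |b''(x+h)-b''(x)|\le\tfrac14\min(|h|,1). \tag{5}$$

Let $w_i=b''(\theta_i)$, $W=\mathrm{diag}(w_i)$ and $\|u\|_w^2=u'Wu$. The norm $\|\cdot\|$ is Euclidean, or the operator norm for matrices, and $\le_L$ is the Loewner order. Define

$$\psi(u)=\sum_i\min(u_i^2,1),\qquad \psi_w(u)=\sum_iw_i\min(u_i^2,1),\qquad \sigma_n^2=\max_{0\ne u\in V_{s_0}}\frac{\|u\|^2}{\|u\|_w^2}\ge4 .$$

Both $\sqrt\psi$ and $\sqrt{\psi_w}$ are subadditive. The letter $C$ denotes absolute constants. The design is deterministic unless stated otherwise.

Our basic tool is the following inequality, whose right side does not involve $n$.

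**Lemma 1.** *Let $1\le d\le R$, $\eta\in\mathbb R^n$, and let $Z\subseteq\mathbb R^n$ be a subspace with $\dim Z\le d$. Then*

$$\sum_{y\in\{0,1\}^n}\ \sup_{z\in Z,\ \psi(z)\le R}f_{\eta+z}(y)\le(220R/d)^{3d/2}. \tag{6}$$

*Proof.* The right side exceeds 1 and increases with $d$, so we may assume $\dim Z=d$. Write $z=U\alpha$, where $U$ is $n\times d$ with rows $U_i'$. It suffices to prove (6) under the extra restriction $\kappa\|\alpha\|^2\le d$ and then let $\kappa\downarrow0$.

Let $B$ contain each index independently with probability $\rho=d/(2R)$, and put

$$G_B=\kappa I+\sum_{i\in B}U_iU_i',\qquad \pi_i=U_i'G_B^{-1}U_i,\qquad N_B=\sum_{i=1}^n\min(\pi_i,1).$$

Fix an admissible $z=U\alpha$ and let $A=\{i:|z_i|>1\}$. As $|A|\le R$, the event $B\cap A=\emptyset$ has probability at least $e^{-2\rho R}=e^{-d}$. Condition on this event. For $i\notin A$, the variable $\pi_i^+=U_i'G_{B\cup\{i\}}^{-1}U_i$ is independent of $\{i\in B\}$. It equals $\pi_i$ if $i\in B$ and $\pi_i/(1+\pi_i)$ otherwise. Hence $\min(\pi_i,1)\le2\pi_i^+$ and

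$$\rho\,E\sum_{i\notin A}\pi_i^+=E\sum_{i\in B}\pi_i\le d .$$

Thus $EN_B\le R+2d/\rho=5R$. Also $E\sum_{i\in B}z_i^2\le\rho R=d/2$. By Markov's inequality, $N_B\le20R$ and $\alpha'G_B\alpha\le3d$ with conditional probability at least $1/2$. Consequently, for every $y$ the supremum in (6) is at most

$$2e^d\,E_B\Big[1\{N_B\le20R\}\sup_{\alpha'G_B\alpha\le3d}f_{\eta+U\alpha}(y)\Big]. \tag{7}$$

Fix $B$ with $N_B\le20R$ and let $\mathscr I=\{i:\pi_i>1\}$. The sum over $y$ of the supremum in (7) is at most the product of the analogous sums for the rows in $\mathscr I$ and for the other rows.

On $\mathscr I$, represent the responses as $1\{\eta_i+U_i'\alpha>L_i\}$ with independent standard logistic $L_i$. The sum is at most the expected number of patterns obtained as $\alpha$ ranges over $\mathbb R^d$. By the usual count of cells of a hyperplane arrangement, this number is at most $\sum_{k\le d}\binom{|\mathscr I|}{k}\le(20eR/d)^d$.

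For the other rows, let $M$ have rows $U_i'G_B^{-1/2}$, $i\notin\mathscr I$, so that $\mathrm{tr}(M'M)\le20R$. The function $\Phi_y(\beta)=\log f_{\eta+M\beta}(y)-\|\beta\|^2/2$, formed from these rows, has Hessian $\ge_L-(I+M'M/4)$. Expanding it at its maximizer gives

$$e^{\max\Phi_y}\le\det(I+M'M/4)^{1/2}\,(2\pi)^{-d/2}\int e^{\Phi_y(\beta)}d\beta .$$

The normalized integrals sum to 1 over $y$, and the determinant is at most $(1+5R/d)^d$. As $\|\beta\|^2\le3d$ in (7), the second sum is at most $e^{3d/2}(6R/d)^{d/2}$. Multiplying the bounds and using $40\sqrt6\,e^{7/2}<220^{3/2}$ proves (6). ∎

For a model $s$, let $m(s)=|s\setminus s_0|$ and $j(s)=|s_0\setminus s|$ count the superfluous and the omitted predictors. Fix $\varepsilon\in(0,1]$ and split the competitors of $s_0$ into

$$\mathscr A_0=\{s\in\mathscr M:m(s)>6j(s)/\varepsilon\},\qquad \mathscr A_1=\mathscr M\setminus(\mathscr A_0\cup\{s_0\}).$$

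All strict supermodels of $s_0$ in $\mathscr M$ belong to $\mathscr A_0$. We use three conditions.

$D1$: $a_n\to\infty$ and $a_n\ge(2+\varepsilon)\log P$.

$D2$: There are numbers $\omega_n$ with $\log\omega_n=o(a_n)$ and $\omega_n^{11}T_n=o(a_n)$ such that

$$\psi(u)\le\omega_n\{\psi_w(u)+a_nm(s)\}\qquad\text{for all }s\in\mathscr M,\ u\in V_{s\cup s_0}. \tag{8}$$

$D3$: For every $s\in\mathscr A_1$,

$$\Delta(s):=\inf_{\eta\in V_s}\psi_w(\eta-\theta)\ge(300/\varepsilon+2\sigma_n^2)\,a_nj(s).$$

*Remark 1.* Inequality (8) holds for every design with $\omega_n=4\exp(\max_i|\theta_i|)\ge1/\min_iw_i$. **For bounded $\theta_i$, and given $D1$, condition $D2$ therefore says only that $T_n=o(a_n)$.** In that case $\psi_w$ is equivalent to the sum of squared Hellinger distances, and $D3$ is a degree-of-separation condition of the kind used in [15]. Taking $s=s_0$ and $u\to0$ in (8) shows that always $\sigma_n^2\le\omega_n$. The exponent 11 and the constant in $D3$ are not optimized.

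Random designs are handled by conditioning. If the conditions hold with nonrandom bounds on some events, then the conditional error probabilities tend to 0 uniformly on those events. This follows by applying the deterministic results to a nearly worst design for each $n$.

We compare all models with one Newton step taken from $\theta$ inside the true model. Let $q=\dim V_{s_0}$, and let the columns of the $n\times q$ matrix $Q$ span $V_{s_0}$ and satisfy $Q'WQ=I$. Then $\|Q\|=\sigma_n$. Denote the rows of $Q$ by $Q_i'$ and put

$$h_i=\|Q_i\|^2,\qquad \xi=Y-p(\theta),\qquad S=Q'\xi,\qquad v=QS .$$

Note that $Q'(\xi-Wv)=0$. For a subspace $V\supseteq V_{s_0}$ define

$$F(u)=l(\theta+v+u)-l(\theta+v),\qquad \Lambda(V)=\sup_{u\in V}F(u)<\infty .$$

Since $\theta+v\in V_{s_0}$,

$$\sup_Vl-\sup_{V_{s_0}}l\le\Lambda(V). \tag{9}$$

**Lemma 2.** *We have $\sum_ih_i^2\le\sigma_n^4T_n$ and $E\|v\|_4^4\le3\sigma_n^8T_n$. Moreover, for all $u\in V$,*

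$$F(u)\le2\Lambda(V)-\psi_w(u)/30+\|v\|_4^4/120. \tag{10}$$

*Proof.* If $\Pi$ is the orthogonal projection onto $V_{s_0}$, then $QQ'\le_L\sigma_n^2\Pi$ and $(QQ')^2\le_L\sigma_n^4\Pi$. The first relation gives $h_i\le\sigma_n^2\tau_i$. By the second, $v_i$ is a linear combination of the independent centred variables $\xi_k\in[-1,1]$ with squared coefficients summing to at most $\sigma_n^4\tau_i$. Hence $Ev_i^4\le3\sigma_n^8\tau_i^2$.

Next, $2F(u/2)-F(u)$ is the sum over $i$ of the nonnegative terms

$$\int_0^{|u_i|}\min(x,|u_i|-x)\,b''(\theta_i+v_i+x\,\mathrm{sign}\,u_i)\,dx .$$

Each term increases with $|u_i|$. By (5) it is at least $w_i\min(u_i^2,1)/(4e^2)$ when $|v_i|\le1$. At most $\|v\|_4^4$ indices have $|v_i|>1$. Since $4e^2<30$ and $w_i\le1/4$, (10) follows. ∎

By (9), the next theorem bounds the likelihood ratio of two nested models. The dimension of the smaller model does not appear in it.

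**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $V\supseteq V_{s_0}$, $\dim V\le q+m$, $1\le m\le t$, $\omega\ge\sigma_n^2$ and $0<\delta\le1/(2C)$. Assume that $\omega^{11}T_n\le\delta^8t$ and that $\psi(u)\le\omega\{\psi_w(u)+3t\}$ on $V$. Then*

$$\mathscr P\big(\Lambda(V)>t,\ \|v\|_4^4\le\delta^8\omega^{-7}t\big)\le(C\omega^3t/m)^{3m/2}e^{-(1-C\delta)t}. \tag{11}$$

*Proof.* It suffices to prove the bound for

$$\mathscr E=\{t<\Lambda(V)\le2t,\ \|v\|_4^4\le\delta^8\omega^{-7}t\}.$$

Indeed, the assumptions persist when $t$ is replaced by $2^kt$. Summing over $k\ge0$ costs a factor at most $\sum_k(2^{3k/2}e^{-(2^k-1)/2})^m$, which is absorbed by enlarging $C$.

Put $R=100\omega t$ and $\lambda=\delta^2/\omega^2$. Then $\lambda\le1/16$, $\lambda\omega\le1$ and $\sum h_i^2\le\lambda^4R$. In Steps 1–3 we fix an outcome $y\in\mathscr E$, so that also $\|v\|_4^4\le\lambda^4R$.

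*Step 1: an almost stationary point.* Let $u_\kappa$ maximize $F(u)-\kappa\|u\|^2$ over $V$. As $\kappa\downarrow0$, we have $F(u_\kappa)\to\Lambda(V)$. Also $Q'\nabla F(u_\kappa)=2\kappa Q'u_\kappa\to0$, because $\kappa\|u_\kappa\|^2\le\Lambda(V)$. So there is $u\in V$ with

$$F(u)\ge t,\qquad \|Q'\nabla F(u)\|\le\lambda\sqrt{\omega R}/2 .$$

By (10), $\psi_w(u)\le91t$, whence $\psi(u)\le R$. Let $\mu_i=\min(|u_i|,1)$. The Cauchy–Schwarz inequality gives

$$\sum v_i^2\mu_i\le\lambda^2R,\qquad\sum h_i\mu_i\le\lambda^2R,\qquad\sum h_iv_i^2\le\lambda^4R. \tag{12}$$

Put $g=p(\theta+u)-p(\theta)$. Then $\nabla F(u)=\xi-Wv-g-r$, where

$$r_i=\int_0^{v_i}\{b''(\theta_i+u_i+x)-b''(\theta_i)\}dx .$$

By (5), $|r_i|\le|v_i|(\mu_i+|v_i|)/4$, so $\|r\|\le\lambda\sqrt R/2$. Therefore

$$\|Q'g\|\le\lambda\sqrt{\omega R}\le\sqrt{\lambda R}. \tag{13}$$

Using (5) and (12) again,

$$l(\theta+u)-l(\theta)-F(u)=\sum_i\int_0^{v_i}\{p(\theta_i+u_i+x)-p(\theta_i+x)\}dx\ge v'g-\lambda^2R/8 .$$

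For any $\alpha\in\mathbb R^q$, the bound $b''\le1/4$ gives $l(\theta+u-Q\alpha)\ge l(\theta+u)-(\xi-g)'Q\alpha-\omega\|\alpha\|^2/8$. Combining these inequalities,

$$l(\theta+u-Q\alpha)-l(\theta)\ge t-S'(\alpha-Q'g)-\sqrt{\lambda R}\,\|\alpha\|-\omega\|\alpha\|^2/8-\lambda^2R/8. \tag{14}$$

*Step 2: a net for the nonlinear part of $g$.* Consider the nonrandom set

$$\mathscr C=\{Q'c:\ \|c\|_{4/3}\le R^{3/4},\ \|c\|\le\sqrt R\}.$$

For a standard normal vector $\Gamma\in\mathbb R^q$, Hölder's inequality gives

$$E\sup_{\zeta\in\mathscr C}\Gamma'\zeta\le R^{3/4}E\|Q\Gamma\|_4\le R^{3/4}\Big(3\sum h_i^2\Big)^{1/4}\le2\lambda R .$$

Sudakov's inequality [17, Section 7.4] states that a set for which this expectation is at most $L$ contains an $x$-net of cardinality at most $\exp(CL^2/x^2)$. Hence $\mathscr C$ contains a $\sqrt{\lambda R}$-net $\mathscr N$, not depending on $y$, with $|\mathscr N|\le e^{C\lambda R}$. Every $\zeta\in\mathscr C$ satisfies

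$$\|\zeta\|\le\sqrt{\omega R},\qquad|S'\zeta|\le\|v\|_4R^{3/4}\le\lambda R. \tag{15}$$

Let $A=\{i:|u_i|>1\}$, $\bar u_i=u_i1\{i\notin A\}$ and $c=W\bar u-g$. Then $|c_i|\le\mu_i^2$, so $Q'c\in\mathscr C$. Choose $\zeta\in\mathscr N$ with $\|Q'c-\zeta\|\le\sqrt{\lambda R}$.

*Step 3: reduction of dimension.* Let $B$ contain each index independently with probability $\lambda$, and put

$$D=\lambda^{-1}\mathrm{diag}(1\{i\in B\}),\qquad K=Q'WDQ .$$

Let $K^-$ be obtained from $K$ by inverting the eigenvalues that are at least $1/2$ and replacing the others by 0. Then $\|K^-\|\le2$, $K^-KK^-=K^-$ and $\|(K^--I)S\|\le2\|(K-I)S\|$. Define

$$Z_B=\{z\in V:K^-Q'WDz=0\}.$$

The map defining $Z_B$ sends $Q\alpha$ to $K^-K\alpha$. At most $4\|K-I\|_F^2$ eigenvalues of $K$ are below $1/2$, where $\|\cdot\|_F$ is the Frobenius norm. Hence

$$\dim Z_B\le m+4\|K-I\|_F^2. \tag{16}$$

The event $B\cap A=\emptyset$ has probability at least $e^{-2\lambda R}$. Given this event, the $D_{ii}$ with $i\notin A$ are independent, with mean 1 and variance at most $1/\lambda$. Thus $EK=I-K_A$, where $K_A=\sum_{i\in A}w_iQ_iQ_i'\le_LI$. By (12),

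$$\|K_A\|_F^2+\|K_AS\|^2\le\mathrm{tr}K_A+S'K_AS=\sum_{i\in A}w_i(h_i+v_i^2)\le\lambda^2R/2 .$$

Consider

$$\Sigma=\|Q'W(D-I)\bar u\|^2+(v'W(D-I)\bar u)^2+\|K-I\|_F^2+\|(K-I)S\|^2 .$$

Adding squared means and variances bounds its conditional expectation by

$$\frac{\lambda^2R}2+\frac1{16\lambda}\sum_i(h_i\mu_i^2+v_i^2\mu_i^2+h_i^2+h_iv_i^2)\le\frac{\lambda R}2 .$$

So with probability at least $e^{-2\lambda R}/2$ we have both $B\cap A=\emptyset$ and $\Sigma\le\lambda R$. Fix such a $B$. By (16), $\dim Z_B\le d:=m+4\lambda R$.

As $Du=D\bar u$,

$$\chi:=Q'WDu-\zeta=Q'W(D-I)\bar u+Q'g+(Q'c-\zeta).$$

By (13), $\|\chi\|\le3\sqrt{\lambda R}$. Take $\alpha=K^-\chi$. Then $\|\alpha\|\le6\sqrt{\lambda R}$ and, by (15),

$$\begin{aligned}S'(\alpha-Q'g)&=S'(K^--I)\chi+v'W(D-I)\bar u+S'(Q'c-\zeta)\\&\le6\lambda R+\sqrt{\lambda R}+2\lambda R\le9\lambda R+1 .\end{aligned}$$

We have $u-Q\alpha=QK^-\zeta+z$, where $z=u-QK^-Q'WDu\in Z_B$. Since $\omega\ge4$, inequality (14) becomes

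$$l(\theta+QK^-\zeta+z)-l(\theta)\ge t-1-9\omega\lambda R. \tag{17}$$

Moreover,

$$\sqrt{\psi(z)}\le\sqrt R+\|Q\alpha\|+\|QK^-\zeta\|\le(7+2\omega)\sqrt R\le4\omega\sqrt R .$$

*Step 4: summation.* By (17), every $y\in\mathscr E$ satisfies

$$f_\theta(y)\le2e^{1+10\omega\lambda R-t}\,E_B\Big[1\{\dim Z_B\le d\}\sum_{\zeta\in\mathscr N}\ \sup_{z\in Z_B,\ \psi(z)\le16\omega^2R}f_{\theta+QK^-\zeta+z}(y)\Big].$$

The law of $B$ and the objects $K$, $Z_B$ and $\mathscr N$ do not depend on $y$. Summing over $y$ and applying Lemma 1 gives

$$\begin{aligned}\mathscr P(\mathscr E)&\le2e^{1+C\omega\lambda R-t}(3520\,\omega^2R/d)^{3d/2}\\&\le2e^{1+C\omega\lambda R-t}(3520\,\omega^2R/m)^{3m/2}(880\,\omega^2/\lambda)^{6\lambda R}.\end{aligned}$$

Finally, $\omega\lambda R=100\delta^2t$ and $\lambda R\log(880\omega^2/\lambda)=100\delta^2t\,\omega^{-1}\log(880\omega^4/\delta^2)\le C\delta t$. This is the required bound. ∎

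**Lemma 3.** *Under $D1$ and $D2$, with probability tending to 1 we have $\|v\|_4^4\le a_n$ and*

$$2\Lambda(V_{s\cup s_0})\le(1-\varepsilon/6)\,a_n\max(m(s),1)\qquad\text{for all }s\in\mathscr M. \tag{18}$$

*Proof.* Choose $\delta_n\to0$ so slowly that $\omega_n^{11}T_n=o(\delta_n^8a_n)$. By Lemma 2 and Markov's inequality, the event $\mathscr G=\{\|v\|_4^4\le\delta_n^8\omega_n^{-7}a_n/3\}$ has probability tending to 1.

Apply Theorem 1 with $m=\max(m(s),1)$ and $t=(1-\varepsilon/6)a_nm/2\ge a_nm/3$. Its assumptions hold for large $n$ by $D2$. As $\log(\omega_n^3a_n)=o(a_n)$, the probability that $\mathscr G$ occurs and (18) fails for a given $s$ is at most

$$\exp\{-(1-\varepsilon/6-o(1))a_nm/2\},$$

with $o(1)$ uniform in $s$. For each $m$ the number of distinct sets $s\cup s_0$ is at most $2P^m\le2\exp\{(1-\varepsilon/3)a_nm/2\}$. The union bound is therefore $2\sum_{m\ge1}\exp\{-(\varepsilon/12-o(1))a_nm\}\to0$. ∎

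**Theorem 2.** *Under $D1$, $D2$ and $D3$,*

$$\mathscr P\big(\min_{s\in\mathscr A_1}GIC(s)\le GIC(s_0)\big)\to0 .$$

*Proof.* For nonempty $J\subseteq s_0$, consider the $W$-orthogonal complement of $V_{s_0\setminus J}$ in $V_{s_0}$. Its dimension is at most $|J|$. Let the columns of $Q_J$ be a $W$-orthonormal basis of it, and let $v_J$ be the $W$-orthogonal projection of $v$ onto it. Then $\|v_J\|_w=\|Q_J'\xi\|$ and $\|Q_J\|\le\sigma_n$. With an independent standard normal $\Gamma$, Hoeffding's lemma gives

$$E\exp(\|v_J\|_w^2/\sigma_n^2)=E\exp(\sqrt2\,\Gamma'Q_J'\xi/\sigma_n)\le Ee^{\|\Gamma\|^2/4}\le2^{|J|/2}.$$

Hence $\|v_J\|_w^2\le\sigma_n^2a_n|J|$ for all $J$, except with probability at most $\sum_{j\ge1}(\sqrt2Pe^{-a_n})^j\to0$. Assume that this event and the event of Lemma 3 occur.

Let $s\in\mathscr A_1$, $J=s_0\setminus s$, $j=|J|\ge1$ and $m=m(s)\le6j/\varepsilon$. For $\eta\in V_s$ put $u=\eta-\theta-v\in V_{s\cup s_0}$. As $v-v_J\in V_s$, we have $\theta+u+v_J\in V_s$. Thus

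$$\Delta(s)\le\psi_w(u+v_J)\le2\psi_w(u)+2\sigma_n^2a_nj ,$$

and $D3$ yields $\psi_w(u)\ge150a_nj/\varepsilon$. By (10) and (18),

$$l(\eta)-\sup_{V_{s_0}}l\le F(u)\le a_n(m+1+1/120-5j/\varepsilon).$$

Taking the supremum over $\eta$,

$$GIC(s)-GIC(s_0)\ge a_n(10j/\varepsilon-m-j-2-1/60)\ge a_n(3j-2-1/60)>0 .\qquad∎$$

We can now state the main result. Its first part needs no identifiability condition.

**Theorem 3.** *Under $D1$ and $D2$,*

$$\mathscr P\big(\min_{s\in\mathscr A_0}GIC(s)\le GIC(s_0)\big)\to0. \tag{19}$$

*If $D3$ holds as well, then GIC is consistent on $\mathscr M$.*

*Proof.* Every $s\in\mathscr A_0$ has $m(s)\ge1$. On the event of Lemma 3, (9) gives

$$GIC(s)-GIC(s_0)\ge a_n\{m(s)-j(s)\}-2\Lambda(V_{s\cup s_0})\ge a_n\{\varepsilon m(s)/6-j(s)\}>0 .$$

The second assertion follows from (19) and Theorem 2. ∎

We next verify the conditions in two settings where $\theta$ may be unbounded. Let $H_n(\beta)$ be the negative Hessian of $\beta\mapsto l(X\beta)$.

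**Corollary 1.** *Suppose that there are constants $C_1,C_2,\delta_0>0$ such that, for all $s\in\mathscr M$, all unit vectors $\beta$ supported on $\{0\}\cup s\cup s_0$ and all $x\in[0,\delta_0]$,*

$$\|X\beta\|^2\le C_2n,\qquad\beta'H_n(\beta_0+x\beta)\beta\ge C_1n. \tag{20}$$

*If $D1$ holds, $T_n=o(a_n)$, $|s_0|a_n=o(n)$ and $a_n=o(n\beta_{min}^2)$, then GIC is consistent on $\mathscr M$.*

*Proof.* With $u=X\beta$, integration of (20) gives

$$C_1\delta_0n\le\sum_iu_i\{p(\theta_i+\delta_0u_i)-p(\theta_i)\}.$$

Let $L=2C_2/(C_1\delta_0)$. The terms with $|u_i|>L$ sum to at most $\|u\|^2/L\le C_1\delta_0n/2$. Each other term is at most $\delta_0e^{\delta_0L}w_iu_i^2$ by (5). So $\sum_{|u_i|\le L}w_iu_i^2\ge C_1e^{-\delta_0L}n/2$. By rescaling, there is $c_1>0$ such that

$$\psi_w(X\beta)\ge c_1n\min(\|\beta\|^2,1) \tag{21}$$

for all $\beta$ with the stated supports. Since $\psi(X\beta)\le n\min(C_2\|\beta\|^2,1)$, inequality (8) holds with bounded $\omega_n$. This gives $D2$ and bounds $\sigma_n$. By (21), $\Delta(s)\ge c_1n\min(j(s)\beta_{min}^2,1)$, which gives $D3$ for large $n$. ∎

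*Remark 2.* Conditions C1 and C2 of [14] yield (20) for $\mathscr M=\{s:|s|\le k_n\}$, on events of probability arbitrarily close to 1. There the true model and its coefficients are fixed, so $T_n$ is bounded. By Remark 1, consistency then holds under $D1$ and $a_n=o(n)$ alone. Thus $k_n\log P=o(a_n)$ is replaced by $D1$, and $k_n^2\log P=o(n)$ is dropped.

EBIC satisfies $D1$ for every $P$ if $\gamma>1$. For $P=O(n^\kappa)$ it does so if $\gamma\ge0$ and $\gamma>1-1/(2\kappa)$. The latter is the condition on $\gamma$ from [4], which is regarded as a conjecture in [14] and is proved under further assumptions in [1].

**Corollary 2.** *Let the rows of $X$ be i.i.d. copies of a vector $x$, and put $q_n=|s_0|+1$. Suppose that, for constants $c_0,K_0>0$, we have $\|\beta_0\|\le K_0$ and $\mathscr P(|x'\beta|\ge c_0)\ge c_0$ for all unit $\beta$. Suppose also that*

$$E\exp\{(x'\beta)^2/K_0^2\}\le2 \tag{22}$$

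*for all unit $\beta$ supported on $\{0\}\cup s_0$. Assume $D1$, $\log n=O(a_n)$, $q_na_n=o(n)$ and $a_n=o(n\beta_{min}^2)$. Then GIC is consistent on the family of all $2^P$ models in either of the following cases:*

*(i) $q_n^2\le n^{1-\nu}a_n$ for some fixed $\nu>0$;*

*(ii) $q_n^2=o(na_n)$ and (22) holds for all unit $\beta$.*

*Proof.* All statements about $X$ below hold with probability tending to 1. Choose a constant $M$ with $\mathscr P(|x'\beta_0|>M)\le c_0/2$, and let $d=\lfloor c_2n/a_n\rfloor$ with a small constant $c_2>0$. Note that $q_n=o(d)$.

For unit $d$-sparse $\beta$, the sets $\{x:|x'\beta|\ge c_0,\ |x'\beta_0|\le M\}$ have probability at least $c_0/2$. Their shatter coefficient $\mathscr S_n$ is at most $(P+1)^d(n+1)^{2d}=e^{O(c_2n)}$. The Vapnik–Chervonenkis inequality [7, Theorem 12.5] bounds the probability that some empirical frequency deviates by more than $z$ by $8\mathscr S_ne^{-nz^2/32}$. For small $c_2$, each of these sets therefore contains at least $c_0n/4$ rows. This proves (21) for all $d$-sparse $\beta$.

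If a unit $\beta$ satisfies (22), then $\mathscr P(\|X\beta\|^2>Ln)\le2^ne^{-Ln/K_0^2}$. Take a large constant $L$ and a union bound over $1/2$-nets, with at most $5^d$ points for each support. This gives $\|X\beta\|^2\le4Ln\|\beta\|^2$ for $\beta$ supported on $\{0\}\cup s_0$, and in case (ii) for all $d$-sparse $\beta$. Hence $\sigma_n$ is bounded. Models in $\mathscr A_1$ have size $O(q_n)$, so $D3$ follows as in Corollary 1.

By (21), the Gram matrix of the true model has eigenvalues at least $4c_1n$. Thus $\tau_i\le(4c_1n)^{-1}\sum_{j\in\{0\}\cup s_0}X_{ij}^2$, and (22) gives $T_n=O_P(q_n^2/n)$.

In case (i), $\max_i|\theta_i|\le K_0^2\sqrt{2\log n}$, so $D2$ holds with $\omega_n=4\exp(K_0^2\sqrt{2\log n})$. In case (ii), (8) holds with bounded $\omega_n$. For $m(s)\le d/2$ this follows as in Corollary 1, and for $m(s)>d/2$ it follows from $\psi(u)\le n=O(a_nm(s))$. Remark 1 completes the proof. ∎

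Finally, we show that the conditions for (19) cannot be relaxed in general.

**Proposition 1.** *Assertion (19) becomes false after any one of the following changes:*

*(a) $2+\varepsilon$ is replaced by $2-\varepsilon$ in $D1$;*

*(b) $\omega_n^{11}T_n=o(a_n)$ is replaced by $\omega_n^{11}T_n=O(a_n)$, even if $\omega_n$ is bounded and $a_n/\log P\to\infty$;*

*(c) $\log\omega_n=o(a_n)$ is replaced by $\log\omega_n=O(a_n)$.*

*Proof.* Let $\hat r$ be $Y$ minus the probabilities fitted in $s_0$. Since $b''\le1/4$, adding a column $z$ to $s_0$ increases $2\sup l$ by at least

$$4(z'\hat r)^2/\|z\|^2. \tag{23}$$

(a) Let $\beta_0=0$ and let the predictors be i.i.d. standard normal, with $P\to\infty$ and $\log P=o(n)$. Then $\|\hat r\|^2=(1+o_P(1))n/4$, and the squared column norms are uniformly $(1+o_P(1))n$. Given $Y$, the $P$ variables $z'\hat r/\|\hat r\|$ are independent standard normal. The maximum of (23) is thus $(2+o_P(1))\log P$, which exceeds $a_n=(2-\varepsilon)\log P$.

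(b) Take $k=N^2$ blocks, each consisting of three cells of $N$ observations, with $N\to\infty$. Let $V_{s_0}$ consist of the vectors that are affine in the cell number within each block. Then $T_n=3k/(2N)=3N/2$. In all blocks but the first, let the success probability be $p_0=1/4$, and let the only irrelevant column $z$ take the values $\zeta=(1,-2,1)'$ on the cells. In the first block use $3/4$ and $-\zeta$. As $\theta$ is not constant, the intercept can be completed to a basis of $V_{s_0}$ in which all coefficients of $\theta$ are nonzero. This gives $P=2k$.

By symmetry, the blocks make i.i.d. contributions to $z'\hat r$. In a block with probability $p_0$ the contribution is $N\zeta'(\bar y-\hat p)$, where $\bar y$ and $\hat p$ are the vectors of observed and fitted cell means. The likelihood equations say that $\bar y-\hat p$ is proportional to $\zeta$ and $\zeta'\mathrm{logit}(\hat p)=0$. They determine $\hat p$ as a smooth function of $x=\bar y-p_0\mathbf 1$ near $x=0$. A block leaves this neighbourhood with probability exponentially small in $N$, so we may set its contribution to zero in that case. With $\tilde x=(I-\zeta\zeta'/6)x$, Taylor expansion gives

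$$\zeta'(\bar y-\hat p)=\zeta'x-\frac{1-2p_0}{2p_0(1-p_0)}\sum_{i=1}^3\zeta_i\tilde x_i^2+O(\|x\|^3).$$

Here $E\tilde x_i^2=p_0(1-p_0)(1-\zeta_i^2/6)/N$ and $\sum_i\zeta_i(1-\zeta_i^2/6)=1$. Each contribution therefore has mean $-1/4+o(1)$ and variance $O(N)$, so $z'\hat r=-(1+o_P(1))k/4$. As $\|z\|^2=6kN$, expression (23) equals $(1+o_P(1))T_n/36$. This exceeds $a_n=T_n/40$.

(c) We adapt the Vandermonde design of [2]. Let $n=N^{12}$ and $s_0=\emptyset$, and let all success probabilities equal $1/N$. Take three predictors equal to $1$, $i$ and $i^2$ in rows $i\le N$ and to zero in the other rows. Then (8) holds with $\omega_n=2N$, and $\omega_n^{11}T_n\to0$ because $T_n=1/n$.

With probability tending to $1/e$ there is exactly one success among the first $N$ rows, say in row $i_0$. Adding large multiples of $1/2-(i-i_0)^2$ on these rows fits them perfectly in the limit and leaves the others unchanged. So the full model increases $2\sup l$ by at least $-2\log(n^{-1}\sum y_i)=2\log N+o_P(1)$. This exceeds $3a_n$ for $a_n=\frac12\log N$. ∎
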